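\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\,{\rm d}}

\title{The optimal hiding strategies in Alpern's Caching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Alpern's Caching Game, $k$ nuts are buried in $n$ holes with total digging at most 1, and a searcher who may dig $h$ in total has to find all of them. Cs\'oka showed for two nuts that if $h$ and $n/h$ are large, then every optimal hider digs less than 1 with positive probability.

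We determine all optimal hiding strategies for every $k\ge2$, every integer $h\ge5$ and every $n\ge(k+1)h$. The hider must use a uniformly random placement, with one freedom: when all nuts fall into the same hole, he may move the lowest one deeper. Hence the largest probability with which an optimal hider digs exactly 1 is $n/\binom{n+k-1}{k}$. For the same $k$ and $n$, Cs\'oka's conclusion holds for every integer $h\ge3$. For real $h$ and fixed $k\ge2$, we show that the optimal depths become uniformly distributed on a simplex as $h$ and $n/h$ tend to infinity.
\end{abstract}

\section{Introduction}

A limit problem can reveal a phenomenon which no small case of a finite problem suggests. Cs\'oka \cite{Cs} found a striking example in Alpern's Caching Game. It seems obvious that the hider should dig as much as he is allowed to. But if he always does so, then the depth of one nut gives away information about the others. By passing to a limit game, Cs\'oka showed for two nuts and large parameters that such a hider is not optimal.

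This leaves open how often the hider has to dig less, by how much, for which finite parameters, and what happens with more nuts. We answer these questions together by describing the whole set of optimal hiding strategies, for any number $k\ge2$ of nuts, any integer digging time $h\ge5$ and at least $(k+1)h$ holes (Theorem~\ref{main}). For non-integer $h$ we prove only an asymptotic version (Theorem~\ref{limit}).

The method is to change the order in which the searcher meets the nuts. This produces a family of searches whose gains and losses cancel exactly. None of them can gain against an optimal hider, so none of them loses, and the resulting equations determine the hider's strategy. We show the idea first in the limit (Section~\ref{sec-limit}), then in the finite game with two nuts (Section~\ref{sec-two}), and finally we extend it to more nuts (Section~\ref{sec-more}).

\section{Alpern's Caching Game}

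\begin{Def}
In the game $G(k,k,n,h)$, the hider puts $k$ nuts into $n$ holes at positive depths. Several nuts may share a hole or even a point. His \textbf{total digging} $S$, the sum over the non-empty holes of the depth of the lowest nut, must be at most 1. The searcher then digs adaptively, possibly in several holes at once, and sees each nut when he reaches it. He wins if he finds all $k$ nuts by digging at most $h$ in total.
\end{Def}

A \emph{hiding strategy} is a Borel probability measure on the placements, and a \emph{search} is a measurable, possibly randomized, strategy of the searcher. A hiding strategy \emph{holds} a search to $w$ if the search wins against it with probability at most $w$. It is \emph{optimal} if it holds every search to the value of the game.

List the nuts in each hole from top to bottom. The \emph{gap} of a nut is its distance from the previous nut, or from the surface if it is the first one. A placement is described by its \emph{occupancy vector} $a$, which gives the number of nuts in each hole, and by its $k$ gaps. The gaps add up to $S$, so they form a point of
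\[
\Delta_k=\{y\in[0,1]^k: y_1+\dots+y_k\le1\}.
\]

\begin{Def}
A hiding strategy is \textbf{extremal} if $S=1$ almost surely. The \textbf{uniform strategy} chooses one of the $\binom{n+k-1}{k}$ occupancy vectors uniformly, and independently chooses the gaps uniformly from $\Delta_k$.
\end{Def}

We write $\chi(\cdot)$ for an indicator, $t_+=\max(t,0)$, and
\[
\beta_k(n)=h^k\Big/\binom{n+k-1}{k}.
\]

\subsection{Previous results}

The game is due to Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC}. Its solution for two nuts and $n\le4$ was completed by Cs\'oka and Lidbetter \cite{CL}, who also solved the case $h<1+1/k$. In all these cases there is an extremal optimal strategy. The same is true for two nuts, $h=2$ and $n\ge4$ \cite[Sections 2.1 and 2.5]{Cs}.

Cs\'oka asked whether an extremal optimal strategy always exists \cite[Question 2.3]{Cs}. He gave a negative answer for $k=2$ when $h$ and $n/h$ are sufficiently large \cite[Theorem 2.11 and Corollary 2.12]{Cs}. This is the theorem that we improve. He also proved the following bound, which is the only earlier result that our theorems depend on.

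\begin{Theorem}[{\cite[Theorem 2.37 and its proof]{Cs}}]\label{upper}
For all $k\ge2$, $n\ge1$ and real $h>0$, the uniform strategy holds every search to $\beta_k(n)$.
\end{Theorem}

For integer $h$, this bound was shown to be the value of the game by Cs\'oka for $k=2$ and $n\ge2h-1$, by P\'alv\"olgyi \cite{Pa} for $n$ large in terms of $k$ and $h$, and by J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ} for $k=3$ and $n\ge3h-2$. These results show that the uniform strategy is optimal, but they do not say which other strategies are. There are others: in \cite[Theorem 2.24]{Cs}, if both nuts are in the same hole, then the lower one is at depth 1.

\subsection{The new results}

\begin{Theorem}\label{main}
Let $k\ge2$, $h\ge5$ and $n\ge(k+1)h$ be integers. A hiding strategy $\mu$ is optimal in $G(k,k,n,h)$ if and only if both of the following hold.
\begin{enumerate}
\item[(i)] On the placements which use at least two holes, the measure $\mu$ coincides with the uniform strategy.
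\item[(ii)] On the placements which use one hole, $\mu$ and the uniform strategy induce the same measure on the hole and the first $k-1$ gaps $y_1,\dots,y_{k-1}$. Given these, the last gap is stochastically at least as large as a uniform point of $[0,\,1-y_1-\dots-y_{k-1}]$.
\end{enumerate}
\end{Theorem}

In other words, an optimal hider draws a placement from the uniform strategy, and if it uses only one hole, then he may move the lowest nut deeper. Moving it always to depth 1 gives the case of equality below.

\begin{Corollary}
Under the assumptions of Theorem~\ref{main}, every optimal hiding strategy satisfies
\[
\Pr(S\le t\mid\text{at least two holes are used})=t^k\qquad(0\le t\le1).
\]
The maximum of $\Pr(S=1)$ over the optimal strategies is $n/\binom{n+k-1}{k}$. \qed
\end{Corollary}

For two nuts, this maximum is $2/(n+1)$. If we only want Cs\'oka's conclusion, then a smaller $h$ is enough.

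\begin{Theorem}\label{three}
Let $k\ge2$, $h\ge3$ and $n\ge(k+1)h$ be integers. Then no optimal hiding strategy in $G(k,k,n,h)$ is extremal.
\end{Theorem}

By the results quoted above, 3 is the smallest integer for which this statement holds. The last theorem does not require $h$ to be an integer.

\begin{Theorem}\label{limit}
Fix $k\ge2$, and consider a sequence of games with real $h\to\infty$ and $n/h\to\infty$. In each game, take a hiding strategy which holds every search to $(1+o(1))\,k!\,(h/n)^k$. Then the nuts are in $k$ different holes with probability tending to 1, and the vector $Y$ of the gaps, listed in random order, converges in distribution to a uniform point of $\Delta_k$. In particular, $\Pr(S<1)\to1$.
\end{Theorem}

Since $\beta_k(n)\le k!\,(h/n)^k$, Theorem~\ref{upper} shows that this applies to every sequence of optimal strategies.

\subsection{The double limit}\label{sec-limit}

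A hole is \emph{fresh} if the searcher has not used it yet. In this subsection he takes the fresh holes in a uniformly random order. The probability that $r$ given holes fall, respectively, into $r$ given disjoint sets of positions of sizes $w_1,\dots,w_r$ is at least $w_1\cdots w_r/n^r$.

\begin{proof}[Proof of Theorem~\ref{limit}]
\textbf{Step 1: degenerate placements are rare.}
Let the searcher guess one of the $2^{k-1}$ compositions $(a_1,\dots,a_r)$ of $k$. He takes $r$ blocks of $\lfloor h\rfloor$ fresh holes, and digs the $i$th block in parallel until $a_i$ nuts appear. If for each $i$ the $i$th non-empty hole has $a_i$ nuts and lies in the $i$th block, then he wins at cost at most $hS$. So he wins against any placement using fewer than $k$ holes with probability at least $2^{1-k}(\lfloor h\rfloor/n)^{k-1}$. Such placements therefore have probability $O(h/n)$.

Now fix $\delta>0$. Let the searcher dig $\lfloor h/(2\delta)\rfloor$ holes to depth $\delta$, and then $k-1$ blocks of $\lfloor h/2\rfloor$ holes, each in parallel until a nut appears. If the nuts are in different holes and one of them has depth at most $\delta$, then he wins with probability at least $(1-o(1))(h/n)^k/(2^k\delta)$. Call a placement \emph{good} if it uses $k$ holes and all depths exceed $\delta$. We have shown that
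\begin{equation}\label{good}
\limsup\Pr(\text{the placement is not good})\le2^kk!\,\delta.
\end{equation}

\textbf{Step 2: a density for the searcher.}
Let $f$ be a polynomial with mean zero on $\Delta_k$. Choose a constant $B$ so large that
\[
\varphi(y)=f(y)+B(y_1-y_k)
\]
is decreasing in $y_k$ on $\Delta_k$. For small $\eps>0$, the function $\psi=k!\,(1+\eps\varphi)$ is a positive probability density on $\Delta_k$. With $s_i=y_1+\dots+y_i$, the marginal density of its first $i$ coordinates is
\[
\psi_i=\frac{k!}{(k-i)!}(1-s_i)^{k-i}(1+\eps\varphi_i).
\]
Here $\varphi_i$ is the average of $\varphi(y_1,\dots,y_i,(1-s_i)u)$ over $u\in\Delta_{k-i}$, a polynomial which does not depend on $\eps$. For $1\le i<k$, the derivative of $\log\psi_i$ in $y_i$ is at most $-1+O(\eps)$. So we can fix $\eps$ such that every conditional density $r_i=\psi_i/\psi_{i-1}$, $1\le i\le k$, is non-increasing in $y_i$. We put $r_i=0$ for $y_i>1-s_{i-1}$.

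\textbf{Step 3: the search.}
The searcher digs $N=\lfloor\sqrt h\rfloor$ batches of fresh holes, one after the other. If he has so far found nuts at depths $y_1,\dots,y_{i-1}$, then he digs the next batch so that for each $y>0$, exactly
\[
\big\lfloor (h/N)\,r_i(y_1,\dots,y_{i-1},y)\big\rfloor
\]
of its holes reach depth $y$. This is possible because $r_i$ is non-increasing and left-continuous, and it costs at most $h/N$. He stops if a batch yields several nuts, or if the depths found add up to more than $1-\delta$. Until then $r_i=O(1/\delta)$, so he needs only $O(h/\delta)=o(n)$ holes.

Fix a good placement. Choose an order of its nuts, let $y_1,\dots,y_k$ be their depths in this order, and choose batch numbers $t_1<\dots<t_k$. The probability that the $i$th nut is found in batch $t_i$ for all $i$ is at least
\[
n^{-k}\prod_{i=1}^k\big\lfloor(h/N)\,r_i(y_1,\dots,y_i)\big\rfloor
=(1-o(1))\Big(\frac h{Nn}\Big)^k\psi(y).
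\]
The error is uniform, since the $r_i$ are bounded away from 0 on good placements. These $k!\binom Nk=(1-o(1))N^k$ events are disjoint. Hence the assumption on the hider gives
\[
\limsup\E\big[\psi(Y)\chi(\text{good})\big]\le k!.
\]
Letting $\delta\to0$ and using \eqref{good}, we get $\limsup\E\varphi(Y)\le0$. But $\E(Y_1-Y_k)=0$, so $\limsup\E f(Y)\le0$. The same holds for $-f$. Polynomials are dense among the continuous functions on $\Delta_k$, so $Y$ converges to the uniform distribution. Finally, $\{S=1\}$ is a closed set of uniform measure zero.
\end{proof}

The antisymmetric term $B(y_1-y_k)$ made an arbitrary perturbation feasible for the searcher without changing his score. In a finite game we cannot afford the rounding errors, so we have to realize an antisymmetric term exactly.

\subsection{The finite game with two nuts}\label{sec-two}

We begin with a lemma on measures, which will also be used for more nuts. Let $\cP_i$ be the set of placements of $i$ nuts with positive gaps and $S<1$. Thus $\cP_0$ is a single point. Lebesgue measure on $\cP_i$ means Lebesgue measure in the gaps, for each occupancy vector. Let $R+(p,y)$ be the placement obtained from $R$ by adding a new lowest nut with gap $y$ to hole $p$. For a measure $c$ on $\cP_i$, let $c_p$ be its pullback under the injective map $(R,y)\mapsto R+(p,y)$.

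\begin{Lemma}\label{exchange}
Let $n\ge2$, $i\ge1$, and let $c$ be a measure on $\cP_i$ which is finite on $\{S\le t\}$ for each $t<1$. Suppose that for all holes $p\ne q$,
\begin{equation}\label{exch}
c_p({\rm d}R,{\rm d}y)\dd z=c_q({\rm d}R,{\rm d}z)\dd y\qquad\text{on }\{S(R)+y+z<1\}.
\end{equation}
Then $c$ is a multiple of Lebesgue measure.
\end{Lemma}

\begin{proof}
Let $E\subset\cP_{i-1}$ be a Borel set on which $S\le t<1$, and let $I$ be an interval with closure in $[0,1-t)$. For all small $\delta$, \eqref{exch} gives
\[
\delta\,c_p(E\times I)=|I|\,c_q(E\times(0,\delta)).
\]
So $c_p(E\times I)/|I|$ depends neither on $I$ nor on $p$. These ratios define a measure $c'$ on $\cP_{i-1}$, finite on each $\{S\le t\}$, with $c_p=c'({\rm d}R)\dd y$ for all $p$. This proves the case $i=1$. If $i\ge2$, then the two sides of \eqref{exch}, written for $c'$, are both the pullback of $c$ under $(R,y,z)\mapsto R+(p,y)+(q,z)$. So induction applies to $c'$.
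\end{proof}

For the rest of this subsection, \textbf{$k=2$, $h\ge3$ is an integer, and $n\ge3h$}. Let $\nu$ be a hiding strategy with almost surely positive gaps. We describe it by measures $\nu_{pq}$ on the triangle
\[
T=\{(y,z):y,z>0,\ y+z\le1\}.
\]
For $p\ne q$, the point $(y,z)$ stands for nuts at depth $y$ in hole $p$ and at depth $z$ in hole $q$. For $p=q$, it stands for nuts at depths $y$ and $y+z$ in hole $p$. The measure $\nu^*=\sum_{p\ne q}\nu_{pq}$ is symmetric in $y$ and $z$. We always write
\[
x=1-y.
\]

\begin{Proposition}\label{two}
There is a countable set $\cT$ of searches, independent of $\nu$, such that if $\nu$ holds each of them to $\beta_2(n)$, then the following hold.
\begin{enumerate}
\item[(a)] $\nu$ is not extremal.
\item[(b)] If $h\ge5$, then $\nu_{pq}=c_0\dd y\dd z$ for $p\ne q$, where $c_0=4/(n(n+1))$. The first marginal of $\nu_{pp}$ is $c_0x\dd y$, and under $\nu_{pp}$ we have $\Pr(z\le ux\mid y)\le u$ for all $u\in[0,1]$ and almost all $y$.
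\end{enumerate}
\end{Proposition}

The set $\cT$ consists of the searches which appear in the rest of this subsection. We assume from now on that $\nu$ holds them to $\beta_2(n)$.

They are all modifications of the search in \cite[Theorem 2.38]{Cs}, which we call the \emph{standard search}. The searcher digs a random set $H$ of $h$ holes in parallel. If he finds a nut at depth $y$ in hole $p$, then he has time $hx$ left. He uses it for $h$ \emph{full digs}, that is, he digs $x$ more in each hole of a set $H'$ of size $h$. This set contains $p$ with probability $\theta=2h/(n+1)\in(0,1)$, and its other elements are random fresh holes. The $h-1$ holes of $H\setminus\{p\}$ are called \emph{old}.

The probability of finding one nut in $H$ and then the other in $H'$ is
\[
\frac{h\theta}{n}=\beta_2(n)\quad\text{for nuts in one hole},\qquad
\frac{2h(h-\theta)}{n(n-1)}=\beta_2(n)\quad\text{for nuts in two holes}.
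\]

\begin{Lemma}\label{last}
The diagonal $\{y=z\}$ has $\nu^*$-measure zero. The first marginal of $\nu_{pq}$ is a measure $m_p$ which is the same for all $q$, including $q=p$.

Let $F_{pq}$ be the conditional distribution function of $z/x$ given $y$ under $\nu_{pq}$. For $m_p$-almost every $y$,
\begin{equation}\label{sub}
\sum_iF_{pq_i}(u_i)\le\sum_iu_i
\end{equation}
whenever the $q_i$ are two or three distinct holes, each $u_i\in(0,1)$ is a continuity point of $F_{pq_i}$, and $\sum u_i\in\{1,2\}$.
\end{Lemma}

\begin{proof}
Two nuts at equal depth in different holes are also found if both holes are in $H$. This adds to the probability $\beta_2(n)$ counted above, so the diagonal has measure zero.

Fix $H$, $p\in H$, a possible $H'$, and an interval $J$ with rational endpoints. Fix also rational numbers $u_q\in[0,1]$ with sum $h$, indexed by $q\in\{p\}\cup H^c$. Modify the standard search only when $H,p,H'$ occur and $y\in J$: dig $u_qx$ more in each hole $q$ instead of using $H'$. The choices $H$ and $H'$ have positive probability, so
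\[
\sum_q\nu_{pq}(y\in J,\ z\le u_qx)\le\sum_{q\in H'}\nu_{pq}(y\in J).
\]
Taking 0--1 vectors $u$ shows that the right side is the same for all $h$-subsets $H'$ of $\{p\}\cup H^c$. As $H$ can avoid any three holes other than $p$, the marginals are equal. The same inequality now gives \eqref{sub} for rational $u_i$, if we complete the vector by $h-\sum u_i$ ones and by zeros. Approximation by rational vectors with the same sum extends it to continuity points.
\end{proof}

In particular, $\nu^*\ne0$.

All remaining searches start with a uniformly random relabelling of the holes, and they win against nuts in one hole with probability at least $\beta_2(n)$. For such a search, consider the ordered pairs $(p,q)$ of distinct new labels with the following property: if the nuts are at depth $y$ in $p$ and at depth $z$ in $q$, then the nut in $p$ is found strictly first, and the other one is found later. Let $N(y,z)$ be the expected number of these pairs. The search wins against nuts in two holes at depths $y,z$ with probability at least
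\[
\frac{N(y,z)+N(z,y)}{n(n-1)}.
\]
We say that the search has \emph{gain} $\Gamma$ if $N\ge h(h-\theta)+\Gamma$ on $T$. Comparison with the standard search shows that every gain satisfies
\begin{equation}\label{gain}
\int\Gamma\dd\nu^*\le0.
\end{equation}

\begin{Def}
The \textbf{staggered search} with parameter $s\in(0,1)$ divides $H$ into two \textbf{leaders} and $h-2$ \textbf{followers}. First all $h$ holes are dug in parallel to depth $s$. Then the leaders alone are dug in parallel to depth $(1+s)/2$. Finally all $h$ holes are dug to depth 1, the followers twice as fast as the leaders. If the first nut is found at depth $y$, the search continues as follows.
\begin{itemize}
\item If $y\le s$, make $h$ full digs.
\item If $y>s$ and the nut is in a follower, make $h-1$ full digs.
\item If $y>s$ and the nut is in a leader, make $h$ full digs, and spend a further time $(h-2)d$, where $d=\min(y-s,x)$. For $y\le\frac12$, spend it on deepening the followers from $s$ to $y$. For $y>\frac12$, spend it on as many full digs in fresh holes as possible, and put the remainder into one more fresh hole.
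\end{itemize}
In each case, with probability $\theta$ one of the full digs is made in the hole of the nut. All other full digs are made in fresh holes.
\end{Def}

The available time is exactly right. When the followers reach $y>s$, the leaders are at depth $(1+y)/2$, so the time left is $(h-2)x+2\cdot x/2=(h-1)x$. When the leaders reach $y>s$, the followers are at depth $\max(s,2y-1)=y-d$, so the time left is $hx+(h-2)d$. At most $2h-2$ fresh holes are needed after the first find.

\begin{proof}[Proof of Proposition~\ref{two}(a)]
Suppose that $\nu$ is extremal, so $z=x$ almost everywhere. Modify the standard search when $\frac13\le y<\frac12$: omit one full dig in a fresh hole, and deepen two old holes to depth $x$. This is affordable, since $2(x-y)\le x$. The gain is positive at the points $(y,x)$ with $\frac13\le y<\frac12$, and it is zero for other values of $y$. By \eqref{gain}, symmetry and Lemma~\ref{last}, we get $\nu^*(\frac13\le y\le\frac23)=0$.

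Now use the staggered search with $s=\frac13$. Its gain is zero for $y<\frac13$. For $y>\frac23$ we have $d=x$, so each leader gives $h-2$ more full digs and each follower gives one fewer. The gain there is $h-2>0$. Half of the mass of $\nu^*$ lies in $\{y>\frac23\}$, which contradicts \eqref{gain}.
\end{proof}

For part (b) we need five functions on $T$:
\begin{align*}
D(y,z)&=\begin{cases}2z\,\chi(z\le y)-y&\text{if }y\le\frac12,\\[1mm]
2y-1+\dfrac{x-2z}{h-2}&\text{if }y>\frac12,\end{cases}\\
C_j(y,z)&=1-\frac{2z}x+j\Big(\frac yx-\chi(z\le y)\Big)\qquad(j=0,4),\\
V(y,z)&=\Big(1-\frac{2z}y\Big)\chi(z\le y),\\
K(y,z)&=\Big(\frac{4(1-2z)_+}{1-2y}-1\Big)\chi(z>y).
\end{align*}
Here $K=0$ for $y\ge\frac12$, where $z>y$ is impossible.

\begin{Lemma}\label{gains}
Let $h\ge5$, and let $w(y)\in[0,1]$ be a measurable function. Then $(h-2)D$ and $h(1-\theta)wC_0$ are gains of searches. If $w(y)=0$ for $y>\frac12$, then so are $h(1-\theta)wC_4$, $h(1-\theta)wV$ and $h(1-\theta)wK$.
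\end{Lemma}

\begin{proof}
Use the staggered search with $s$ uniform in $(0,1)$. Each follower loses one full dig when $s<y$, so together they contribute $-(h-2)y$ to the gain. For $y\le\frac12$, the leaders contribute the mean of $2(h-2)\chi(s<z\le y)$, which is $2(h-2)z\,\chi(z\le y)$.

Let $y>\frac12$. With probability $2y-1$ we have $s<2y-1$, and then each leader gives $h-2$ extra full digs. With probability $x$ we have $2y-1<s<y$, and then $t=(h-2)d/x$ is uniform in $(0,h-2)$. The number of extra holes reaching depth $z$ is then $\lfloor t\rfloor+\chi(t-\lfloor t\rfloor\ge z/x)$, with mean $\frac{h-1}2-\frac zx$. The total gain is
\[
2(2y-1)(h-2)+2x\Big(\frac{h-1}2-\frac zx\Big)-(h-2)y=(h-2)(2y-1)+x-2z.
\]
This proves the claim about $D$.

For the other functions, use the standard search, but if $p\notin H'$, then with probability $w(y)$ replace the $h$ full digs as described below. We have to check that the cost is unchanged, and that the mean number of holes newly reaching depth $z$ changes by the stated function. We use at most $4\le h-1$ old holes and at most $h+1$ fresh holes.

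\emph{The function $C_j$.} Take $U$ uniform in $(0,x)$, and define $U'\in[0,x)$ by $U+U'\equiv jy\pmod x$. Then $U'$ is also uniform. The number $r=h+(jy-U-U')/x$ is an integer. It equals $h-1$ if $j=0$, and it is between $h-1$ and $h+3$ if $j=4$ and $y\le\frac12$. Dig $j$ old holes and $r-j$ fresh holes to depth $x$, and two more fresh holes to depths $U$ and $U'$. The cost is $rx-jy+U+U'=hx$. The number of holes newly reaching $z$ is
\[
r-j\chi(z\le y)+\chi(z\le U)+\chi(z\le U'),
\]
and its mean is $h+C_j$.

\emph{The function $V$.} Take $U$ uniform in $(0,y)$. Instead of one full dig, deepen an old hole to depth $x$, and dig two fresh holes to depths $U$ and $y-U$. This costs $x$. The mean change is $2(1-z/y)-1$ for $z\le y$, and zero for $z>y$.

\emph{The function $K$.} For $y<\frac12$, take $U$ uniform in $(y,\frac12)$, and let $U'=y+\frac12-U$. Instead of one full dig, bring one fresh hole and three old holes to depths $U,U,U',U'$. This costs $2y+1-3y=x$. The mean change is zero for $z\le y$, and $4\Pr(U\ge z)-1=K$ for $z>y$.
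\end{proof}

\begin{proof}[Proof of Proposition~\ref{two}(b)]
Let $w(y)=\frac3{16}x$ for $y\le\frac12$, and $w(y)=\big(\frac12-\frac1{h-2}\big)x$ for $y>\frac12$. Since $h\ge5$, this is positive on $(0,1)$. Consider
\begin{equation}\label{sum}
A=D+wC_0+\chi\big(y\le\tfrac12\big)\Big(\frac{9x}{16}C_4+\frac{3y}4V+\frac{1-2y}4K\Big).
\end{equation}
By Lemma~\ref{gains} and \eqref{gain}, each of the five terms has nonpositive integral with respect to $\nu^*$. Only these five searches from Lemma~\ref{gains} are put into $\cT$.

We compute $A$. If $y>\frac12$, then $z<y$ and
\[
A=2y-1+\tfrac12(x-2z)=\tfrac12(3y-1)-z.
\]
If $z\le y\le\frac12$, then
\[
A=2z-y+\tfrac34(x-2z)+\tfrac94(y-x)+\tfrac34(y-2z)=\tfrac12(7y-3)-z.
\]
If $z>y$, then $y<\frac12$ and
\[
A=-y+\tfrac34(x-2z)+\tfrac94y+(1-2z)_+-\tfrac14(1-2y)=y-\tfrac12(3z-1)+(1-2z)_+.
\]
With $\alpha(t)=\frac12(3t-1)-(1-2t)_+$, this says that
\[
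A(y,z)=\alpha(y)-z\quad\text{for }z<y,\qquad A(y,z)=y-\alpha(z)\quad\text{for }z>y.
\]
So $A$ is antisymmetric off the diagonal. As $\nu^*$ is symmetric and vanishes on the diagonal, $\int A\dd\nu^*=0$. Hence all five terms of \eqref{sum} have integral zero. For the second term this means
\begin{equation}\label{tight}
\sum_p\int w(y)\sum_{q\ne p}\Big(2\int_0^1F_{pq}(u)\dd u-1\Big)\,m_p({\rm d}y)=0.
\end{equation}

By \eqref{sub}, for distinct $q,q'\ne p$ we have $F_{pq}(u)+F_{pq'}(1-u)-1\le0$ for almost all $u$. The inner sum in \eqref{tight} is a positive multiple of the sum of the integrals of these expressions over all pairs $q,q'$. Therefore, for $m_p$-almost every $y$ and all such pairs,
\[
F_{pq}(u)+F_{pq'}(1-u)=1\qquad\text{for almost all }u.
\]
Fix such a $y$. Comparing two holes with a third one shows that the right-continuous functions $F_{pq}$, $q\ne p$, are all equal to one function $F$, and $F(u)+F(1-u)=1$ almost everywhere.

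Apply \eqref{sub} to the triples $(u,u',1-u-u')$ and $(1-u,1-u',u+u')$. For almost all $u,u'>0$ with $u+u'<1$, the first gives $F(u)+F(u')\le F(u+u')$, and the second gives the opposite inequality. By right-continuity, equality holds for all such $u,u'$. A monotone additive function is linear, and $F(u)+F(1-u)=1$ forces $F(u)=u$. Using \eqref{sub} for the hole $p$ and one other hole now gives $F_{pp}(u)\le u$.

We have shown that $\nu_{pq}=m_p({\rm d}y)\dd z/(1-y)$ for $p\ne q$. Since $\nu_{qp}$ is the mirror image of $\nu_{pq}$, Lemma~\ref{exchange} applies with $i=1$ to the measures $m_p({\rm d}y)/(1-y)$. So they are all the same multiple $c_0$ of Lebesgue measure. The total mass of $\nu$ is $\binom{n+1}2c_0/2=1$, which determines $c_0$.
\end{proof}

\subsection{Extension to more nuts}\label{sec-more}

We show that an optimal hider must also be optimal in the game which remains after $k-2$ nuts have been found. In this subsection $h$ is an integer.

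In a \emph{round}, the searcher selects $h$ holes, each dug exactly to its last collected nut or not at all. He digs them in parallel until an uncollected nut appears, and he collects it. Nuts at the same point are collected one by one, so a round may take zero time. The round is \emph{clean} if exactly one selected hole contains uncollected nuts. A clean round costs $h$ times the gap of the collected nut.

The next lemma is a tool. Its search is that of P\'alv\"olgyi \cite[Section 3]{Pa}, except that we visit the holes in random order rather than by decreasing occupancy, and we allow a non-uniform distribution.

\begin{Lemma}\label{occupancy}
Let $k\ge1$ and $n\ge kh$. Let $\pi$ be a probability distribution on the occupancy vectors which is invariant under permutations of the holes and is sufficiently close to uniform. Then there is a search which, against any placement with occupancy vector $a$, collects the nuts in $k$ clean rounds with probability at least $h^k\pi(a)$.
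\end{Lemma}

\begin{proof}
Draw a vector from $\pi$, list its non-empty holes in uniformly random order, and repeat each hole consecutively as many times as it has nuts. This gives a random sequence $X_1,\dots,X_k$. Given an initial segment $\xi$ of length $1\le i<k$ with $r$ different holes, let $\rho(\xi)$ be the probability that $X_{i+1}=X_i$. Otherwise $X_{i+1}$ is uniform among the $n-r$ holes not in $\xi$. Put $\rho(\emptyset)=0$.

If $\pi$ is uniform, then a complete pattern of repetitions with $r'$ different holes has probability $\binom n{r'}/\binom{n+k-1}k$. So the pattern of $\xi$ has probability proportional to
\[
\sum_t\binom{k-i}t\binom n{r+t}=\binom{n+k-i}{k-i+r},
\]
and therefore
\[
\rho(\xi)=\frac{k-i+r}{n+k-i}\le\frac k{n+1}<\frac1h.
\]
By continuity, $h\rho(\xi)\le1$ for all $\pi$ near the uniform distribution.

After collecting nuts from the sequence of holes $\xi$, the searcher selects the last hole of $\xi$ with probability $h\rho(\xi)$, and completes the selection to $h$ holes with random fresh holes. Fix a listing $p_1,\dots,p_k$ of $a$ as above, with $r$ different holes, and feed these holes to the selection rule as the answers. We compute the probability that $p_i$ is selected in round $i$ for all $i$. A repeated hole contributes a factor $h\rho$. A new hole has to occupy one of the fresh places of its round, whose mean number is $h(1-\rho)$. The decisions about keeping the last hole are independent, so the probability is
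\[
\frac{\prod_{\text{repeated}}h\rho\ \prod_{\text{new}}h(1-\rho)}{n(n-1)\cdots(n-r+1)}
=h^k\Pr\big(X=(p_1,\dots,p_k)\big).
\]
On this event, the holes selected in round $i$ other than $p_i$ are never selected again, so they have no uncollected nuts. Thus the real play follows the listing, and all rounds are clean. The events for different listings are disjoint, and their probabilities add up to $h^k\pi(a)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{three}]
Let $h\ge3$ and $n\ge(k+1)h$. By Theorem~\ref{upper} and Lemma~\ref{occupancy}, the value of the game is $\beta_k(n)$ and the uniform strategy is optimal.

A strategy satisfying (i) and (ii) can be coupled with the uniform strategy so that the only difference is a deeper lowest nut in some one-hole placements. A search proceeds identically against the two coupled placements until it reaches the original position of that nut, and by then it has won against the original placement. So the change cannot help the searcher. This proves the ``if'' part of Theorem~\ref{main}.

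From now on, let $\mu$ be any optimal strategy.

\textbf{Step 1: random rounds lose nothing.}
Let $g$ be a permutation-invariant function of the occupancy vector with average zero. Lemma~\ref{occupancy}, applied to $\pi=(1\pm\eps g)/\binom{n+k-1}k$, shows that $\E_\mu g=0$. So every invariant function of the occupancy vector has the same mean under $\mu$ as under the uniform strategy.

Consider the following way to start a search. Initially all holes are \emph{alive}. In each round the searcher selects $h$ alive holes uniformly at random, and afterwards he discards the $h-1$ of them which did not give the nut. (Searches which discard holes in this way also appear in \cite{JMSZ}.) After $i$ rounds, the number of alive holes is
\[
n_i=n-i(h-1)\ge(k-i+1)h.
\]
A \emph{history} $\omega$ records the selected sets and the holes which gave the nuts. With $\kappa_i=\prod_{t=0}^{i-1}\binom{n_t}h^{-1}$, there are $h^i/\kappa_i$ histories of length $i$.

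Let $b$ be the occupancy vector of the nuts collected in $\omega$. Against a placement with occupancy vector $a$, the probability that $\omega$ occurs with all rounds clean is $\kappa_i$ if $a-b$ is nonnegative and supported on the alive holes. Otherwise it is zero. The probability that the first $i$ rounds are clean is thus an invariant function of $a$, and under $\mu$ we get
\begin{equation}\label{clean}
\Pr(\text{the first $i$ rounds are clean})
=\frac{h^i\binom{n_i+k-i-1}{k-i}}{\binom{n+k-1}k}=\frac{\beta_k(n)}{\beta_{k-i}(n_i)}.
\end{equation}
After $i$ clean rounds, Lemma~\ref{occupancy} lets the searcher finish on the alive holes with probability at least $\beta_{k-i}(n_i)$, wherever the remaining nuts are. The total cost is $hS\le h$. By \eqref{clean}, this already achieves the value. \emph{So there is no set of observations, of positive probability given $i$ clean rounds, on which some continuation does strictly better.}

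\textbf{Step 2: the gaps are almost surely positive.}
Suppose that with positive probability the $i$th and $(i+1)$st nuts of some hole are at the same point. There are at least $n-k\ge i(h-1)$ empty holes. So with positive probability, the first $i$ rounds are clean and collect the first $i$ nuts of that hole. The searcher then sees the next nut and can take it for free. By Lemma~\ref{occupancy}, he finishes with probability at least $\beta_{k-i-1}(n_i)$, where $\beta_0=1$. This is larger than $\beta_{k-i}(n_i)$, because $n_i>(k-i)h$. We have a contradiction with Step~1.

\textbf{Step 3: the last two nuts.}
Condition on $k-2$ clean rounds, on their history $\omega$, and on the placement $Q\in\cP_{k-2}$ of the collected nuts. The two remaining nuts are in the $n_{k-2}\ge3h$ alive holes. Their gaps add up to at most $1-S(Q)$, and the searcher has time $h(1-S(Q))$ left. After rescaling, their conditional distribution is a hiding strategy $\nu^{\omega,Q}$ in $G(2,2,n_{k-2},h)$ with positive gaps.

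By Step~1, each search in $\cT$ is held to $\beta_2(n_{k-2})$ by $\nu^{\omega,Q}$ for almost all $(\omega,Q)$. Since $\cT$ is countable, Proposition~\ref{two} applies for almost all $(\omega,Q)$. If $\mu$ were extremal, then almost every $\nu^{\omega,Q}$ would be extremal, contrary to part (a). This proves Theorem~\ref{three}.

\textbf{Step 4: putting the conditional distributions together.}
Let $h\ge5$. Let $\mu_{pq}$ be the pullback of $\mu$ under $(Q,y,z)\mapsto Q+(p,y)+(q,z)$. Take a history $\omega$ of length $k-2$ with occupancy vector $b$, and alive holes $p,q$. On the event that $\omega$ occurs cleanly and the remaining nuts are in $p$ and $q$, the measure of $(Q,y,z)$ is $\kappa_{k-2}\mu_{pq}$, restricted to the $Q$ with occupancy vector $b$. So Proposition~\ref{two}(b) gives a measure $c$ on these $Q$ such that for alive holes, on $\{S(Q)+y+z\le1\}$,
\begin{align}
&\mu_{pq}=c({\rm d}Q)\dd y\dd z\qquad(p\ne q),\label{off}\\
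&\text{the $(Q,y)$-marginal of $\mu_{pp}$ is }(1-S(Q)-y)\,c({\rm d}Q)\dd y.\label{on}
\end{align}
Moreover, under $\mu_{pp}$ and given $(Q,y)$, the gap $z$ is stochastically at least as large as a uniform point of $[0,1-S(Q)-y]$.

For any $b$ and any four holes, some history with occupancy vector $b$ keeps these holes alive. Indeed, there are at least $n-(k-2)-4\ge(k-2)(h-1)$ other holes outside the support of $b$ which can be discarded. By \eqref{off}, it follows that $c$ does not depend on the history, and that the above statements hold for all holes. Taking all $b$ together, we get a measure $c$ on $\cP_{k-2}$. By \eqref{off}, it is finite on $\{S\le t\}$ for $t<1$.

If $k=2$, then $c$ is just a constant. If $k\ge3$, take distinct holes $p,q,r$. Apply \eqref{off} to the placements $R+(p,y)+(q,z)+(r,u)$ in two ways, regarding as the last two nuts those in $q,r$, or those in $p,r$. We get
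\[
c_p({\rm d}R,{\rm d}y)\dd z\dd u=c_q({\rm d}R,{\rm d}z)\dd y\dd u.
\]
Integrating over $u$ and dividing by $1-S(R)-y-z$ gives \eqref{exch}. By Lemma~\ref{exchange}, $c$ is a multiple of Lebesgue measure.

Every placement with positive gaps in at least two holes has the form $Q+(p,y)+(q,z)$ with $p\ne q$. So \eqref{off} and \eqref{on} give the equalities in (i) and (ii) up to one common constant factor. This factor is 1, because both $\mu$ and the uniform strategy are probability measures. The stochastic inequality in (ii) was obtained above.
\end{proof}

\section{Concluding remarks}

The condition on $n$ in Theorem~\ref{main} cannot be lowered to $n\ge k(h-1)+1$. For $n=k(h-1)+1$, the count in \eqref{clean} shows that $k$ random rounds win against the uniform strategy with probability at least $\beta_k(n)$. But here $\beta_{k-1}(n)=\beta_k(n)$. So the hider does at least as well by placing $k-1$ nuts uniformly and putting the last nut at the same point as a random one of them.

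We used $h\ge5$ to have four old holes and to make the weight $w$ in \eqref{sum} positive. We used that $h$ is an integer both in the standard search and in the reduction to two nuts. We do not know whether these restrictions are necessary.

\begin{Question}
Does Theorem~\ref{main} hold for $h=3$ and $h=4$? Does it hold for all sufficiently large real $h$?
\end{Question}

\end{document}
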